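# Seat Inventory Control with Demand Bounds of Limited Accuracy: Exact Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how much any booking policy can guarantee in the continuous *single-leg* problem when demand in each fare class lies between known bounds, and the upper bound is at most $\gamma$ times the lower. Lan and Gao solved this problem for each fixed set of bounds. We identify the hardest bounds. They form one explicit family, the same for competitive ratio and for absolute regret, even when $\gamma$ varies across classes. For a common $\gamma\le2$, the worst optimal competitive ratio over all fares, capacities and numbers of classes is exactly $(1+\gamma^{-1/2})/2$. The worst optimal regret is exactly $(\gamma-1)/(4\gamma)$ times the revenue of a full flight at the top fare. Two classes attain these values, and both formulas fail for every $\gamma>2$. For general $\gamma$ we give the regret explicitly and the ratio as a finite-dimensional optimum, which equals $1/(\ln\gamma-\ln\ln\gamma+O(1))$ as $\gamma\to\infty$. No dynamic or randomized policy can improve on these limits, even if it knows the arrival order and the demand distribution.

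---

## 1 Introduction

A range forecast is one of the simplest forms of demand information in revenue management (RM). Lan and Gao, whom we refer to as LG, showed how to use it on a single leg (see also the journal version, Lan et al., 2008). Given bounds $L_i\le d_i\le U_i$ on the demand in each of $m$ fare classes, they found nested booking limits with the best competitive ratio (CR), and others with the least maximum absolute regret (MAR). Nothing can be improved for a fixed instance.

Their optimal values depend on every fare, every bound and the capacity. They do not show what a forecast of given accuracy is worth. Suppose an airline can predict each class to within 20%. What can it promise on every flight, and does the promise deteriorate as fare classes are added? LG close their paper by asking which demand bounds make such policies effective, and this is a quantitative form of that question.

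Two elementary answers are available. Without a forecast, the best CR can be arbitrarily close to $1/m$ (Ball and Queyranne, 2009). If $U_i\le\gamma L_i$ for all $i$, then allocating the seats optimally to the lower bounds gives a CR of at least $1/\gamma$. We show that the true worst-case loss is about a quarter of $1-1/\gamma$ when $\gamma$ is near one, and that the true ratio decays only logarithmically when $\gamma$ is large.

All our results concern the continuous problem, in which requests may be split, and assume that the bounds hold. Our contributions are as follows.

1. We prove an extremal principle (Theorem 1). Fix the fares, the capacity and an accuracy $\gamma_i$ for each class. Then the hardest bounds are *ladders*, in which each participating class can exactly fill the seats left by the guaranteed demand above it. This holds for CR, for MAR, and for a wider family of convex revenue targets.
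2. For a common $\gamma$ we characterize the worst optimal CR for every $m$ (Theorem 2). Two classes are the worst case if and only if $\gamma\le2$. In particular, forecasts accurate to $\pm20\%$ guarantee about 90.8% of the hindsight revenue on every flight, and no higher constant is possible.
3. We find the worst optimal MAR for every $m$ and common $\gamma$ (Theorem 3).
4. We show that insisting on the least possible regret reduces the worst-case ratio from order $1/\ln\gamma$ to order $1/\gamma$ (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 establishes the extremal principle, and Sections 5 and 6 apply it to the two criteria. Section 7 gives examples and Section 8 concludes. The longer proofs are in the appendices.

## 2 Literature Review

Classical single-leg models, beginning with Littlewood (1972), assume a known demand distribution. Ball and Queyranne (2009) introduced competitive analysis to RM and found the optimal CR when only the fares are known. LG added demand bounds and treated CR and MAR together. Perakis and Roels (2010) studied regret under similar information. Im et al. (2021) considered the online knapsack problem with bounds on the number of items of each value, and obtained the best ratio for each fixed prediction.

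LG and Im et al. are the closest works to ours. They optimize the policy for given bounds, whereas we find the worst case of that optimum over all bounds of a given accuracy. We know of no earlier determination of this worst case. The CAST sequences and booking limits in Section 4.1 are due to LG. Proposition 1 restates their result for a general revenue target, and we prove it only for completeness. Our new tool is the decomposition into ladders in Section 4.2.

Other work uses different information. Balseiro et al. (2023) study a point forecast that may be wrong. Golrezaei et al. (2023) study a convex forecast set that may be wrong, with exact results for two classes. Daneshvaramoli et al. (2025) give tight ratios when the forecast is an interval for the marginal *value* rather than for the demand. Our bound in Theorem 2(c) has the form of the one-way trading ratio of El-Yaniv et al. (2001), although our fares are unrestricted. For the rounding issues raised by indivisible seats, which we do not treat, see Lan et al. (2008) and Ahmadi-Javid and Mohammadi (2027).

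## 3 Problem Definition

An *instance* consists of a capacity $n>0$, fares $f_1>\dots>f_m>0$ and bounds $0\le L_i\le U_i<\infty$. An input sequence is a finite list of requests, each with a class and a nonnegative real size. Its class totals $d_i$ must satisfy $L_i\le d_i\le U_i$, and the order is arbitrary. A policy irrevocably accepts any part of each request on arrival and sells at most $n$ seats. The offline revenue is
$$R^*(d)=\max\Big\{\sum_i f_iy_i:\ 0\le y_i\le d_i,\ \sum_i y_i\le n\Big\}.$$

Policies may be dynamic and randomized, with the input fixed before any random choice is made. A *static nested* policy has limits $n\ge b_1\ge\dots\ge b_m\ge0$. It accepts as much as possible while keeping the total sales in classes $j,\dots,m$ at most $b_j$ for every $j$.

**Definition 1** *(Target) A target is a convex nondecreasing function $\psi:[0,\infty)\to\mathbb R$ with slope at most one and $\psi(0)\le0$. A policy meets $\psi$ if its expected revenue is at least $\psi(R^*(d))$ on every input sequence.*

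Every target satisfies $\psi(R)\le R$. The optimal CR of an instance, $z^{CR}$, is the largest $z\in[0,1]$ for which $\psi(R)=zR$ can be met. The optimal MAR, $z^{AR}$, is the least $B\ge0$ for which $\psi(R)=R-B$ can be met. The target $\max\{zR,R-B\}$ asks for both guarantees from one policy.

**Definition 2** *(Width) Let $\gamma_i\ge1$. An instance has widths $(\gamma_1,\dots,\gamma_m)$ if $U_i\le\gamma_iL_i$ for all $i$. It has width $\gamma$ if this holds with every $\gamma_i=\gamma$.*

We write $\rho_i=1-1/\gamma_i$ and $\rho=1-1/\gamma$. Thus $\rho_i$ is the largest share of $U_i$ that may fail to arrive. A forecast accurate to a fraction $\pm\varepsilon$ has width $(1+\varepsilon)/(1-\varepsilon)$.

## 4 The Hardest Demand Bounds

### 4.1 Attainable Targets for a Fixed Instance

Following LG, let $CAST_k$ be the sequence with demand $L_i$ for $i<k$ and $U_i$ for $i\ge k$, arriving in the low-before-high (LBH) order $m,m-1,\dots,1$. Let $R_k^*$ be its offline revenue, so that $R_1^*\ge\dots\ge R_m^*$. Define
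$$R_k^+=\sum_{i<k}f_iL_i,\qquad N_k=n-\sum_{i<k}L_i,\qquad w_k^u=f_u\Big(\frac1{f_k}-\frac1{f_{k-1}}\Big)\quad(k\le u),$$
where $1/f_0=0$. For $j\le u$ we have $\sum_{k\le j}w_k^u=f_u/f_j$. In particular, $w^u$ is a probability vector. The next result is proved in Appendix A.

**Proposition 1** *If some policy meets the target $\psi$, then for every $u=1,\dots,m$,*
$$\sum_{k\le u}w_k^u\,\psi(R_k^*)\le R_u^++f_uN_u. \tag{1}$$
*Conversely, if (1) holds for every $u$ with $N_u>0$, then $\psi$ is met by the static nested policy*
$$b_j=\Big(N_j-\sum_{i<j}h_i\Big)^+,\qquad h_i=\frac{\psi(R_i^*)-\psi(R_{i+1}^*)}{f_i}. \tag{2}$$

### 4.2 Instance Reduction

Proposition 1 leaves $m$ sequences to consider in each instance. We now reduce the instances themselves to a finite family. Fix $n$, the fares and the widths.

For a nonempty set of classes $S=\{i_1<\dots<i_q\}$, write $a_t=f_{i_t}$. For $p\in[0,1]^{q-1}$, put $P_0=1$ and $P_t=p_1\cdots p_t$, and define
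$$V_t(S,p)=\sum_{j<t}(P_{j-1}-P_j)a_j+P_{t-1}a_t=a_1-\sum_{j<t}P_j(a_j-a_{j+1}),\qquad t=1,\dots,q. \tag{3}$$
This is the expected fare of one seat with waiting list $i_1,\dots,i_t$, when the $j$th candidate drops out with probability $p_j$ and the last one is certain. Let $\rho^S=(\rho_{i_1},\dots,\rho_{i_{q-1}})$.

**Definition 3** *(Ladder) Take $p=\rho^S$. The ladder on $S$ is the instance with $U_{i_t}=nP_{t-1}$ and $L_{i_t}=U_{i_t}/\gamma_{i_t}$ for $t=1,\dots,q$, and no demand outside $S$.*

For $k\le i_q$, let $t(k)$ be the least $t$ with $i_t\ge k$. In the ladder, the lower bounds of classes $i_1,\dots,i_{t-1}$ leave exactly $U_{i_t}$ seats. Hence $R_k^*=nV_{t(k)}(S,\rho^S)$. Taking $u=i_q$ and grouping the terms of (1) by $t(k)$ turns (1) into $\Phi_S(\rho^S)\le0$, where
$$\Phi_S(p)=\sum_{t=1}^q a_q\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big)\psi\big(nV_t(S,p)\big)-nV_q(S,p),\qquad 1/a_0=0. \tag{4}$$

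To compare an arbitrary instance with ladders, we follow a single seat in the offline solution. Start with all demands at their upper bounds. Withdraw the uncertain requests in decreasing order of fare, and give each vacated seat to the best request still waiting. The successive occupants of a random seat form a waiting list as in (3). The same list describes that seat in all the CAST sequences at once. Appendix B makes this precise and proves the following.

**Proposition 2** *Consider an instance with widths $(\gamma_i)$ and a class $u$ with $N_u>0$. There is a random pair $(S,p)$, taking finitely many values, such that $\max S=u$, $0\le p\le\rho^S$, and*
$$R_k^*\le n\,\mathbb E\big[V_{t(k)}(S,p)\big]\quad(k\le u),\qquad R_u^++f_uN_u=n\,\mathbb E\big[V_{|S|}(S,p)\big].$$

These lists may have smaller dropout probabilities than a ladder. The next result, proved in Appendix C, shows that they impose no further condition.

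**Proposition 3** *If $\Phi_S(\rho^S)\le0$ for every nonempty $S$, then $\Phi_S(p)\le0$ for every nonempty $S$ and every $0\le p\le\rho^S$.*

### 4.3 The Extremal Principle

**Theorem 1** *In the continuous problem, fix the capacity, the fares, the widths $(\gamma_i)$ and a target $\psi$. The following are equivalent.*

*(i) On every ladder, some policy, possibly dynamic and randomized, meets $\psi$.*

*(ii) $\Phi_S(\rho^S)\le0$ for every nonempty set of classes $S$.*

*(iii) On every instance with this capacity, these fares and these widths, the static nested policy (2) meets $\psi$.*

*Proof.* Statement (iii) implies (i) because ladders have the given widths. Statement (i) implies (ii) by Proposition 1 and the derivation of (4).

Assume (ii), and take any instance and any $u$ with $N_u>0$. By Proposition 2, the monotonicity of $\psi$ and Jensen's inequality,
$$\sum_{k\le u}w_k^u\psi(R_k^*)\le\mathbb E\sum_{k\le u}w_k^u\,\psi\big(nV_{t(k)}(S,p)\big)=\mathbb E\big[\Phi_S(p)\big]+R_u^++f_uN_u.$$
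The last expectation is nonpositive by Proposition 3. So (1) holds, and Proposition 1 gives (iii). ∎

To specialize to the two criteria, take $p=\rho^S$ and set
$$V(S)=V_q(S,\rho^S),\qquad G(S)=a_q\sum_{t<q}P_t\Big(1-\frac{a_{t+1}}{a_t}\Big).$$
Summation by parts, using (3), gives
$$\sum_{t=1}^q a_q\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big)V_t(S,\rho^S)=V(S)+G(S).$$
Condition (ii) therefore reads $z(V+G)\le V$ for the target $zR$, and $nG\le B$ for the target $R-B$.

**Corollary 1** *Over all instances with given capacity, fares and widths,*
$$\min z^{CR}=\min_S\frac{V(S)}{V(S)+G(S)},\qquad \max z^{AR}=n\max_S G(S).$$
*Each value is attained by a ladder.*

The subsets need not be enumerated. Fix $\lambda\ge0$ and a last class $u$. Let $D_i$ be the largest value of $G-\lambda V$ over sets with first class $i$ and last class $u$. Removing the first class gives
$$D_u=-\lambda f_u,\qquad D_i=-\lambda(1-\rho_i)f_i+\rho_i\max_{i<j\le u}\big\{f_u(1-f_j/f_i)+D_j\big\}.$$
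Thus $\max_S(G-\lambda V)$ takes $O(m^3)$ operations. Setting $\lambda=0$ gives the regret, and bisection on $\lambda$ gives the ratio.

The limits in Corollary 1 survive much richer information. On the ladder on $S$, draw $CAST_k$ with probability $w_k^{i_q}$, and disclose this distribution and the LBH order to the seller. Inequality (8) in Appendix A shows that every policy earns at most $nV(S)$ in expectation. The expected offline revenue is $n(V(S)+G(S))$.

Consequently, Corollary 1 and Theorems 2 and 3 are also tight comparisons between the optimal expected revenue and the expected hindsight revenue. In that reading, the worst case is taken over known, possibly correlated, demand distributions supported within the bounds.

## 5 Exact Limits for the Competitive Ratio Problem

We now take a common width $\gamma>1$ and let the fares vary too. Let $c_m(\gamma)$ be the infimum of $z^{CR}$ over all instances of width $\gamma$ with at most $m$ classes, and let $c(\gamma)=\inf_m c_m(\gamma)$.

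The ladders now have geometrically decreasing demand, $U_{i_t}=n\rho^{t-1}$. After scaling the fares so that $a_q=1$,
$$G(a)=\sum_{t<q}\rho^t\Big(1-\frac{a_{t+1}}{a_t}\Big),\qquad V(a)=1+\frac1\gamma\sum_{t<q}\rho^{t-1}(a_t-1). \tag{5}$$
Steeper fares increase the unavoidable loss $G$. They also increase the value of the guaranteed demand, which enters $V$. The next theorem, proved in Appendix D, resolves this trade-off. Here $W$ is the Lambert function, defined by $W(x)e^{W(x)}=x$.

**Theorem 2** *Consider the continuous problem with common width $\gamma>1$, and let $m\ge2$.*

*(a) We have*
$$c_2(\gamma)=\frac12\Big(1+\frac1{\sqrt\gamma}\Big),$$
*attained by the ladder with fares $(1+\sqrt\gamma,\,1)$. If $\gamma\le2$, then $c(\gamma)=c_2(\gamma)$. If $\gamma>2$, then $c_3(\gamma)<c_2(\gamma)$.*

*(b) In general $c_m(\gamma)=1/(1+\lambda_m)$, where*
$$\lambda_m=\max\{G(a)/V(a):\ q\le m,\ a_1>\dots>a_q=1\}.$$
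*With $r_0=0$ and $r_t=a_{t+1}/a_t$, every maximizer satisfies*
$$\rho\,r_t=r_{t-1}+\lambda_ma_t/\gamma\qquad(1\le t<q) \tag{6}$$
*and has $q<1+(1+\sqrt\gamma)^2$. Hence $c(\gamma)=c_m(\gamma)$ whenever $m\ge1+(1+\sqrt\gamma)^2$.*

*(c) We have $1/c(\gamma)\le1+W((\gamma-1)/e)$. As $\gamma\to\infty$,*
$$1/c(\gamma)=\ln\gamma-\ln\ln\gamma+O(1).$$

In the variables $\lambda_ma_t/\gamma$, recursion (6) determines each term from the earlier ones. So for each $q$, the worst fares are found by a search over one real number.

## 6 Exact Limits for the Absolute Regret Problem

Regret scales with the fares and the capacity, so we measure it against $nf_1$. Let $\Delta_m(\gamma)$ be the supremum of $z^{AR}/(nf_1)$ over all instances of width $\gamma$ with at most $m$ classes. The next result is proved in Appendix E.

**Theorem 3** *Consider the continuous problem with common width $\gamma>1$, and let $m\ge2$. Let $\tau$ be the unique positive solution of $\tau=\sum_{t=1}^{m-1}(\rho^t-\tau)^+$. Then*
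$$\Delta_m(\gamma)=\tau\prod_{t=1}^{m-1}\min\{1,\tau/\rho^t\}. \tag{7}$$
*If $\gamma\le2$, this equals $(\gamma-1)/(4\gamma)$ for every $m\ge2$. If $\gamma>2$ and $m\ge3$, it is strictly larger than $(\gamma-1)/(4\gamma)$.*

Both criteria thus change regime at $\gamma=2$, although their worst two-class fare ratios differ: $1+\sqrt\gamma$ for CR and $2$ for MAR.

LG proved that their regret-optimal policy protects at least as many seats as their ratio-optimal policy. Their regret-optimal policy is (2) with $\psi(R)=R-z^{AR}$. We can now measure what the extra protection may cost. The proof is in Appendix F.

**Theorem 4** *In the continuous problem with common width $\gamma>1$, the regret-optimal nested policy of LG has CR at least $1/\gamma$ on every instance. On the ladder with fares $(4,2,1)$, every policy with the least possible MAR has CR at most $6/\gamma$, even if it is dynamic or randomized. On that ladder $z^{CR}\ge1/2$.*

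In worst-case ratio, exact regret minimization therefore improves by at most a constant factor on planning for the lower bounds alone.

## 7 Numerical Examples

Table 1 evaluates Theorems 2(a) and 3. The entries hold for any fares, any capacity and any number of classes.

| Accuracy | Width $\gamma$ | Elementary ratio $1/\gamma$ | Worst optimal CR | Worst optimal MAR / $(nf_1)$ |
|---|---|---|---|---|
| $\pm10\%$ | 11/9 | 81.8% | 95.2% | 4.5% |
| $\pm20\%$ | 3/2 | 66.7% | 90.8% | 8.3% |
| $\pm33\tfrac13\%$ | 2 | 50.0% | 85.4% | 12.5% |

Table 1: The guarantees that a range forecast supports (rounded).

**Example 1.** Example-1a of LG has fares $(500,100)$, capacity 100 and bounds $[40,80]$, so its width is 2. They report an optimal CR of 89.04%. The two-class ladder with these fares has $V=300$ and $G=40$. By Corollary 1, no other bounds of width 2 can push the optimal CR below $15/17\approx88.24\%$. Changing the fares and adding classes can lower it only to about 85.36%.

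**Example 2.** At $\gamma=4$, the worst two-class ratio is $3/4$. Take $n=64$, fares $(8,3,2)$, $U=(64,48,36)$ and $L=(16,12,9)$. Then $(R_1^*,R_2^*,R_3^*)=(512,272,236)$ and $w^3=(1/4,5/12,1/3)$. For $u=3$, inequality (1) reads $320z\le236$, and the other inequalities are weaker. Hence $z^{CR}=59/80<3/4$.

## 8 Conclusions

We have determined how far the guarantees of LG can be pushed when the relative accuracy of the demand bounds is given. Ladders are the hardest instances under both of their criteria. Up to width 2, extra fare classes do not affect the worst case. Beyond it they do, but the ratio falls only logarithmically in the width.

For $\gamma>2$, our description of $c(\gamma)$ is exact but is not a closed form, and we have not identified the $O(1)$ term in Theorem 2(c). The corresponding limits for deterministic policies with indivisible seats, and for bounds that may be violated, are not settled here.

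## Appendix A: Proof of Proposition 1

*Necessity.* Fix a policy and let $y_j$ be its expected class-$j$ sales on $CAST_1$. Then $y\ge0$ and $\sum_jy_j\le n$. The sequences $CAST_1$ and $CAST_k$ agree until class $k$ has arrived. So the expected revenue $E_k$ on $CAST_k$ satisfies
$$E_k\le R_k^++\sum_{j\ge k}f_jy_j.$$
Average these inequalities with the weights $w_k^u$. The coefficient of $y_j$ is $f_u$ for $j\le u$, and $f_j<f_u$ for $j>u$. The coefficient of $L_i$, for $i<u$, is $f_i-f_u$. Therefore
$$\sum_{k\le u}w_k^uE_k\le f_un+\sum_{i<u}(f_i-f_u)L_i=R_u^++f_uN_u. \tag{8}$$
If the policy meets $\psi$, then $E_k\ge\psi(R_k^*)$, and (1) follows.

*Sufficiency.* Write $\psi_k=\psi(R_k^*)$ and $b_{m+1}=0$. Since $h_i\ge0$, the limits (2) are nonincreasing, with $b_1=n$. Define
$$Q_k=R_k^++\sum_{j\ge k}f_j(b_j-b_{j+1}).$$
Let $u$ be the last index with $b_u>0$, so that $N_u>0$. By summation by parts, the left side of (1) is $\psi_u+f_u\sum_{i<u}h_i$. Thus (1) says that $\psi_u\le R_u^++f_ub_u=Q_u$.

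For $k<m$,
$$Q_k-Q_{k+1}=f_k(b_k-b_{k+1}-L_k)\le f_kh_k=\psi_k-\psi_{k+1},$$
with equality when $k<u$. It follows that $Q_k\ge\psi_k$ for every $k$.

Now run the policy on any sequence, and let $A_j$ be the final sales in classes $j,\dots,m$. If $A_j<b_j$ for all $j\le m$, then every request was accepted and the target is met. Otherwise let $k$ be the least index with $A_k=b_k$. All requests in classes $i<k$ were accepted. The other classes earn
$$f_kA_k-\sum_{j>k}(f_{j-1}-f_j)A_j\ \ge\ \sum_{j\ge k}f_j(b_j-b_{j+1}).$$
The total revenue is therefore at least $Q_k+\eta$, where $\eta=\sum_{i<k}f_i(d_i-L_i)\ge0$. Also $R^*(d)\le R_k^*+\eta$. Since $\psi$ is nondecreasing with slope at most one,
$$\psi(R^*(d))\le\psi_k+\eta\le Q_k+\eta.\qquad∎$$

## Appendix B: Proof of Proposition 2

Lay the upper demands along a half-line in decreasing order of fare, with an unlimited supply of class $u$. That is, put $X_k=\sum_{i<k}U_i$ for $k\le u$. A point $x\ge0$ has class $i<u$ if $X_i\le x<X_{i+1}$, and class $u$ if $x\ge X_u$. Let $F(x)$ be its fare.

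For a point of class $i<u$, put $\pi(x)=\pi_i=1-L_i/U_i\in[0,\rho_i]$. Classes with $U_i=0$ contain no points. Define the replacement map
$$\sigma(x)=n+\int_0^x\pi(y)\,dy,\qquad 0\le x\le X_u.$$
Since $\sigma(x)-x=n-\int_0^x(1-\pi)$, we have
$$\sigma(X_k)=X_k+N_k\quad(k\le u),\qquad \sigma(x)-x\ge N_u>0.$$

For $x\in[0,n)$, follow the points $x,\sigma(x),\sigma(\sigma(x)),\dots$ until the first point of class $u$. They increase by at least $N_u$ per step, so the number of steps is bounded uniformly in $x$. Let $S(x)$ be the set of classes visited. If class $i<u$ is visited $\nu\ge1$ times, set its coordinate of $p(x)$ equal to $\pi_i^\nu\le\rho_i$. The pair $(S(x),p(x))$ is measurable in $x$ and takes finitely many values. We choose $x$ uniformly on $[0,n)$.

Fix $k\le u$ and define $v_k$ on $[0,\infty)$ by the terminating recursion
$$v_k(x)=\begin{cases}(1-\pi(x))F(x)+\pi(x)\,v_k(\sigma(x)),&x<X_k,\\ F(x),&x\ge X_k.\end{cases}$$
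When the recursion is unrolled, $\nu$ consecutive visits to a class $i<k$ contribute $(1-\pi_i^\nu)f_i$ and multiply the remainder by $\pi_i^\nu$. The recursion stops at the first visited class with index at least $k$. By (3),
$$v_k(x)=V_{t(k)}(S(x),p(x))\qquad(0\le x<n).$$

On the interval of class $i<u$, the map $\sigma$ is affine with slope $\pi_i$. Integrating the recursion over $[0,X_k)$ and changing variables gives
$$\int_0^{X_k}v_k=R_k^++\int_n^{\sigma(X_k)}v_k.$$
We also have
$$\int_0^nv_k+\int_n^{\sigma(X_k)}v_k=\int_0^{X_k}v_k+\int_{X_k}^{\sigma(X_k)}F,$$
because both sides equal $\int_0^{\sigma(X_k)}v_k$. Combining these identities yields
$$n\,\mathbb E\big[V_{t(k)}(S,p)\big]=\int_0^nv_k=R_k^++\int_{X_k}^{X_k+N_k}F.$$
The right side is the offline revenue of $CAST_k$ after the demand of class $u$ is made unlimited. It is therefore at least $R_k^*$. For $k=u$ it equals $R_u^++f_uN_u$. ∎

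## Appendix C: Proof of Proposition 3

Each $V_t(S,p)$ is affine in each coordinate of $p$ separately, so $\Phi_S$ is convex in each coordinate separately. It suffices to treat vectors with $p_t\in\{0,\rho_{i_t}\}$ for all $t$.

The case $p=\rho^S$ is the hypothesis. Otherwise let $t$ be the first index with $p_t=0$, and put $S'=\{i_1,\dots,i_t\}$. Then $V_j(S,p)=V_j(S',\rho^{S'})$ for $j\le t$, and $V_j(S,p)=V(S')$ for $j\ge t$. Substituting in (4),
$$\Phi_S(p)=\frac{a_q}{a_t}\,\Phi_{S'}(\rho^{S'})+\Big(1-\frac{a_q}{a_t}\Big)\big[\psi(nV(S'))-nV(S')\big].$$
The first term is nonpositive by hypothesis, and the second because $\psi(R)\le R$. ∎

## Appendix D: Proof of Theorem 2

By Corollary 1, $c_m(\gamma)=1/(1+\lambda_m)$, where for now $\lambda_m$ denotes the supremum of $G/V$.

*Part (a).* Put $s=\sqrt\gamma$, $\kappa=1/(1+s)$ and $\ell=(s-1)/(s+1)$. Direct calculation gives
$$\frac\ell\gamma=\rho\kappa^2,\qquad \rho(1-\kappa)^2=\ell,\qquad \rho(1-\kappa^2)-\kappa=\frac{\kappa(\gamma-2)}{s}. \tag{9}$$
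Let $H=G-\ell(V-1)$, so that $G/V\le\ell$ if and only if $H\le\ell$. For the one-term sequence, $H(1)=0$. For $q\ge2$, (5) and (9) give
$$H(a_1,\dots,a_q)=\rho\Big[1-\frac{a_2}{a_1}-\kappa^2(a_1-1)+H(a_2,\dots,a_q)\Big]. \tag{10}$$
Since $a_2/a_1+\kappa^2a_1\ge2\kappa\sqrt{a_2}$, it follows that
$$H(a_1,\dots,a_q)\le\ell+\rho\big[H(a_2,\dots,a_q)-2\kappa(\sqrt{a_2}-1)\big]. \tag{11}$$
For $q=2$ the bracket in (11) vanishes, and equality holds at $a_1=1/\kappa$. Thus $\lambda_2=\ell$ and $c_2(\gamma)=(s+1)/(2s)$.

Suppose $\gamma\le2$. We prove by induction on $q$ that
$$H(a_1,\dots,a_q)\le2\kappa(\sqrt{a_1}-1). \tag{12}$$
This is clear for $q=1$. For $q\ge2$, write $\alpha=\sqrt{a_1}$ and $\beta=\sqrt{a_2}$, so that $1\le\beta\le\alpha$. We have $1-\beta^2/\alpha^2\le2(\alpha-\beta)$ and $\alpha^2-1\ge2(\alpha-1)$. The induction hypothesis gives $H(a_2,\dots,a_q)\le2(\beta-1)$. Inserting these bounds in (10) and using (9),
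$$H(a_1,\dots,a_q)\le2\rho(1-\kappa^2)(\alpha-1)\le2\kappa(\alpha-1).$$
This proves (12). The bracket in (11) is therefore nonpositive, and $\lambda_m=\ell$ for every $m\ge2$.

Suppose $\gamma>2$, and consider the fares $(1/\kappa,\,y,\,1)$. By (10),
$$H=\rho\big[1-\kappa y-\kappa^2s+\rho\big(1-1/y-\kappa^2(y-1)\big)\big].$$
At $y=1$ this equals $\ell$. Its derivative there is $\rho[\rho(1-\kappa^2)-\kappa]$, which is positive by (9). Hence $\lambda_3>\ell$.

*Part (b).* Temporarily allow ties, $a_1\ge\dots\ge a_q=1$. Since $G\le m-1$ and $V\ge a_1/\gamma$, the ratio $G/V$ tends to zero uniformly as $a_1\to\infty$. It therefore attains its positive maximum over $q\le m$.

By (3), $V=a_1-\sum_t\rho^t(a_t-a_{t+1})$. Deleting a repeated fare moves each later fare decrease to a smaller index $t$. This cannot decrease $G$ or increase $V$. So the maximum is attained without ties.

At any maximizer without ties, $G-\lambda_mV$ has an interior maximum in $(a_1,\dots,a_{q-1})$. Differentiating with respect to $\ln a_t$ gives
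$$\rho^tr_t-\rho^{t-1}r_{t-1}-\lambda_m\rho^{t-1}a_t/\gamma=0,$$
which is (6). Since $a_t\ge1$, $\gamma\rho=\gamma-1$ and $\lambda_m\ge\ell$, we obtain
$$r_t\ge r_{t-1}+\frac{\ell}{\gamma-1}=r_{t-1}+\kappa^2.$$
Thus $(q-1)\kappa^2\le r_{q-1}<1$, which is the stated bound on $q$.

*Part (c).* From $1-r\le\ln(1/r)$ we get $G\le\rho\ln a_1$. Also $V\ge\rho+a_1/\gamma$. With $\delta=\gamma-1$, it follows that
$$\frac GV\le\frac{\ln a_1}{1+a_1/\delta}.$$
Let $\omega=W(\delta/e)$, so that $\ln(\delta/\omega)=\omega+1$. The tangent to the logarithm at $\delta/\omega$ gives $\ln a_1\le\omega(1+a_1/\delta)$. Hence $G/V\le\omega$, which is the stated bound. Since $W(x)=\ln x-\ln\ln x+o(1)$, we get $1/c(\gamma)\le\ln\gamma-\ln\ln\gamma+O(1)$.

For the reverse inequality, let $\gamma$ be large and take the ladder with
$$q=\big\lfloor\sqrt{\gamma/\ln\gamma}\big\rfloor,\qquad a_t=(q/t)^2.$$
Then $1-a_{t+1}/a_t=2/(t+1)-1/(t+1)^2$ and $\rho^t\ge1-q/\gamma$. Therefore
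$$G\ge(1-q/\gamma)(2\ln q-3),\qquad V\le1+2q^2/\gamma\le1+2/\ln\gamma.$$
Since $2\ln q=\ln\gamma-\ln\ln\gamma+o(1)$, we conclude that $G/V\ge\ln\gamma-\ln\ln\gamma-O(1)$. ∎

## Appendix E: Proof of Theorem 3

The right side of the equation for $\tau$ is continuous, nonincreasing and positive at zero. So the solution exists and is unique.

For a ladder, put $r_t=a_{t+1}/a_t$ for $t<q$ and $r_t=1$ for $q\le t\le m-1$. Then
$$G=a_1\,T(r)\prod_{t=1}^{m-1}r_t,\qquad T(r)=\sum_{t=1}^{m-1}\rho^t(1-r_t),$$
and $a_1\le f_1$. When $T(r)>0$, the inequality $\ln T\le\ln\tau-1+T/\tau$ gives
$$\ln\Big(T(r)\prod_tr_t\Big)\le\ln\tau-1+\sum_{t=1}^{m-1}\Big[\ln r_t+\frac{\rho^t(1-r_t)}\tau\Big].$$
The $t$th summand has the unique maximizer $r_t^*=\min\{1,\tau/\rho^t\}$ on $(0,1]$. By the definition of $\tau$ we have $T(r^*)=\tau$, so the inequality is an equality at $r^*$. Hence $r^*$ is the unique maximizer of $T(r)\prod_tr_t$.

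The indices with $r_t^*<1$ form an initial segment, so $r^*$ is realized by a ladder with $a_1=f_1$. Corollary 1 now gives (7).

If $\gamma\le2$, then $\rho^2\le\rho/2$. So $\tau=\rho/2$, $r^*=(1/2,1,\dots,1)$, and the value is $\rho/4$. If $\gamma>2$ and $m\ge3$, the right side of the equation for $\tau$, evaluated at $\rho^2$, is $\rho-\rho^2<\rho^2$. Hence $\tau<\rho^2$ and $r_2^*<1$. By uniqueness of the maximizer, the value exceeds $\rho/4$. ∎

## Appendix F: Proof of Theorem 4

*The guarantee.* In (2) we have $0\le h_i\le(R_i^*-R_{i+1}^*)/f_i\le U_i-L_i$. We claim that, for each $j$, the policy sells at least $\frac1\gamma\min\{n,\sum_{i\le j}d_i\}$ seats in classes $1,\dots,j$.

Let $k$ be the least index whose limit is reached, as in Appendix A. If there is none, or if $j<k$, then all demand in these classes is accepted. Otherwise their sales are at least
$$\sum_{i<k}L_i+b_k-b_{j+1}.$$
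If $b_{j+1}>0$, this is at least $\sum_{i\le j}L_i\ge\sum_{i\le j}d_i/\gamma$. If $b_{j+1}=0$, it is at least $(n-b_k)/\gamma+b_k\ge n/\gamma$, because $n-b_k\le\sum_{i<k}U_i$. This proves the claim.

The offline solution sells exactly $\min\{n,\sum_{i\le j}d_i\}$ seats in classes $1,\dots,j$. Multiplying by $f_j-f_{j+1}$, with $f_{m+1}=0$, and summing over $j$ gives a CR of at least $1/\gamma$.

*The example.* Scale so that $n=1$. The ladder has $U=(1,\rho,\rho^2)$, $L=U/\gamma$ and
$$R_1^*=4,\qquad R_2^*=4-2\rho,\qquad R_3^*=4-2\rho-\rho^2\ge1.$$
For $\psi(R)=R-B$, the three inequalities (1) are $B\ge0$, $B\ge\rho$ and $B\ge(\rho+\rho^2)/2$. So $z^{AR}=\rho$.

Take any policy with MAR equal to $\rho$, and let $y$ be its expected sales on $CAST_1$. Its regret on $CAST_1$ and $CAST_2$ forces
$$4y_1+2y_2+y_3\ge4-\rho,\qquad 2y_2+y_3\ge\rho.$$
Adding these gives $4y_1+4y_2+2y_3\ge4$. Since $y_1+y_2+y_3\le1$, we must have $y_3=0$. On $CAST_3$ the policy therefore earns at most $R_3^+=(4+2\rho)/\gamma\le6/\gamma$, while $R_3^*\ge1$.

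Finally, every subset of the fares $\{4,2,1\}$ has $\sum_t(1-a_{t+1}/a_t)\le1$. Hence $G(S)\le a_q\le V(S)$ for every $S$, and Corollary 1 gives $z^{CR}\ge1/2$. ∎

## References

Ahmadi-Javid, A. and M. Mohammadi. 2027. Optimal threshold policies for online matching with nested classes of vertices: Allocation applications in last-mile delivery and revenue management. arXiv:2612.51036.

Ball, M. O. and M. Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Oper. Res.* 57, 950-963.

Balseiro, S., C. Kroer and R. Kumar. 2023. Single-leg revenue management with advice. arXiv:2202.10939.

Daneshvaramoli, M., H. Karisani, A. Lechowicz, B. Sun, C. Musco and M. Hajiesmaili. 2025. Near-optimal consistency-robustness trade-offs for learning-augmented online knapsack problems. *Proc. ICML*. arXiv:2406.18752.

El-Yaniv, R., A. Fiat, R. M. Karp and G. Turpin. 2001. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 101-139.

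Golrezaei, N., P. Jaillet and Z. Zhou. 2023. Online resource allocation with convex-set machine-learned advice. arXiv:2306.12282.

Im, S., R. Kumar, M. Montazer Qaem and M. Purohit. 2021. Online knapsack with frequency predictions. *Advances in Neural Information Processing Systems* 34.

Lan, Y. and H. Gao. Seat inventory control with limited demand information. Manuscript, Robert H. Smith School of Business, University of Maryland.

Lan, Y., H. Gao, M. O. Ball and I. Karaesmen. 2008. Revenue management with limited demand information. *Manag. Sci.* 54, 1594-1609.

Littlewood, K. 1972. Forecasting and control of passenger bookings. *12th AGIFORS Symposium Proceedings*.

Perakis, G. and G. Roels. 2010. Robust controls for network revenue management. *M&SOM* 12, 56-76.
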